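\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\allowdisplaybreaks

\newcommand{\half}{\tfrac12}
\newcommand{\ii}{\mathcal{I}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title{The sharp threshold for global convergence\\ of the synchronous deautoconvolution algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the algorithm of Finesso and Spreij that fits an autoconvolution $x*x$, in $\ii$-divergence, to nonnegative data $y_0,\dots,y_n$, with $x$ nonnegative and as long as $y$. Its limit points are known to be Kuhn-Tucker points. We prove that if
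\[
y_1+\dots+y_n<\frac{5\sqrt2-1}{7}\,y_0,
\]
then this nonconvex problem has exactly one Kuhn-Tucker point, and the iterates converge to the global minimizer from every positive initial point. The error is $O(1/t)$, and it decays geometrically if and only if strict complementarity holds. The constant is optimal for every $n\ge5$: any larger one admits data with an attracting nonglobal minimizer, and data with two global minimizers. The latter settles a uniqueness question left open by Finesso and Spreij. Without any size condition, we show that for positive data outside an algebraic hypersurface almost every run converges geometrically to a strict local minimizer.

\smallskip
\noindent\textsl{Keywords:} autoconvolution, $\ii$-divergence, alternating minimization, global convergence, uniqueness

\noindent\textsl{AMS subject classification:} 93B30, 94A17, 90C26
\end{abstract}

\section{Introduction}

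This paper is about the approximation of a nonnegative sequence $y=(y_0,\dots,y_n)$ by the autoconvolution $(x*x)_k=\sum_{j=0}^kx_jx_{k-j}$ of a nonnegative signal $x$, the error being measured by the $\ii$-divergence. In the half support case, treated in \cite{cl,fs23}, the signal is half as long as the data. We work in the synchronous case, where the two have the same length. For this case Finesso and Spreij \cite{fs24} constructed an alternating minimization algorithm in the sense of \cite{ct}. Their main result, \cite[Theorem~4.1]{fs24}, is that its limit points satisfy the Kuhn-Tucker conditions. Such points need not be minimizers, and in their experiments different initial points lead to different limits, even when an exact fit exists. They also leave open whether the minimizer is unique.

There has since been progress on the convergence of multiplicative algorithms for nonconvex problems. Chen and So \cite{cs} prove that entropic Bregman gradient iterates converge to a critical point for subanalytic objectives, with a geometric rate under strict complementarity and a \L ojasiewicz exponent $1/2$; see also \cite{cfs}. Salek and Hayashi \cite{sh} prove convergence of an entropic algorithm for wiretap channels by applying the \L ojasiewicz inequality in square root coordinates, and they obtain global optimality when the objective is convex. This method carries over to the algorithm of \cite{fs24}, and we use it as a tool (Proposition~\ref{prop:conv}). It does not tell whether the limit solves the minimization problem. We know of no earlier condition on data of arbitrary length which guarantees that.

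Our purpose is to give such a condition, with the best constant. For $y_0>0$ put
\begin{equation}\label{eq:tau}
\tau(y)=\frac{y_1+\dots+y_n}{y_0},\qquad \tau^\star=\frac{5\sqrt2-1}{7}=0.8672\ldots
\end{equation}
Thus $\tau(y)<\tau^\star$ means that $y_0$ is more than $53.55\ldots$ percent of the total mass. The main result, Theorem~\ref{thm:main}, is that for such data, whatever $n$, every run of the algorithm converges to the unique global minimizer. Theorem~\ref{thm:sharp} shows that for each $n\ge5$ both global convergence and uniqueness fail if $\tau^\star$ is replaced by a larger number. For data of arbitrary size, Theorem~\ref{thm:generic} shows that generically almost every run still converges, geometrically, to a strict local minimizer.

To prove the main result we show that every Kuhn-Tucker point is a nondegenerate local minimizer, and then use a topological argument. This plan comes from rational approximation \cite{bw,bsw}, where the second step is an index theorem; here it is the connectedness of the set of initial points. The new part is the sharp estimate behind the first step. For the generic result we follow two known ideas, the use of Sard's theorem as in \cite{sr} and the avoidance of unstable fixed points as in \cite{lsjr,jin,psvw}. Some care is needed because the limits can lie on the boundary and the update map has a singular Jacobian everywhere.

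Section~\ref{section:problem} fixes the problem and the notation. Section~\ref{section:kt} studies the Kuhn-Tucker points, with the longest computation placed in the appendix. Section~\ref{section:algorithm} contains the convergence theorems, and Section~\ref{section:examples} the examples showing that $\tau^\star$ is optimal.

\section{Problem statement and preliminaries}\label{section:problem}

Vectors are indexed by $0,\dots,n$, where $n\ge1$, and are extended by zero to larger indices unless stated otherwise. For an index set $S$ we write $\rr^S$ for the vectors vanishing outside $S$. The letters $c,C$ denote positive constants that may change from line to line. For nonnegative arrays,
\[
\ii(a||b)=\sum_i\Big(a_i\log\frac{a_i}{b_i}-a_i+b_i\Big)\ \ge\ \sum_i\big(\sqrt{a_i}-\sqrt{b_i}\big)^2,
\]
with the usual conventions at zero.

\begin{problem}\label{problem}
For data $y\in\rr_+^{n+1}$ with $y_0>0$, minimize $\ii(x):=\ii\big(y||((x*x)_k)_{k\le n}\big)$ over $x\in\rr_+^{n+1}$.
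\end{problem}

The assumption $y_0>0$ is in force throughout; without it a minimizer need not exist \cite[Example~2.1]{fs24}. Write $\widehat y=x*x$ and $\Omega=\{x\ge0:\ii(x)<\infty\}$. The function $\ii$ is lower semicontinuous on $\rr^{n+1}_+$ and extends analytically to a neighbourhood of $\Omega$ in $\rr^{n+1}$. Its sublevel sets are compact, because on them $x_0$ is bounded away from zero and $x_0x_k\le\widehat y_k$ is bounded.

For $k\le n$ let $\rho_k=y_k/\widehat y_k$, with $\rho_k=0$ if $y_k=0$. For $k>n$ let $\rho_k=1$. Put $\sigma_k=1-\rho_k$. Then
\begin{equation}\label{eq:mu}
\mu_j(x):=\half\nabla_j\ii(x)=\sum_{i}\sigma_{i+j}x_i .
\end{equation}
The matrix $H=\half\nabla^2\ii(x)$ has the quadratic form
\begin{equation}\label{eq:Q}
Q(v)=2\sum_{k:\,y_k>0}\rho_k\frac{(x*v)_k^2}{\widehat y_k}+\sum_k\sigma_k(v*v)_k .
\end{equation}

\begin{example}
A small value of $\tau(y)$ does not make the problem convex. Take $y=(1,0,\eps)$ with $\eps>0$, $x=(1,0,\eps/4)$ and $v=(0,1,0)$. Then $\tau(y)=\eps$ and $Q(v)=\sigma_2=-1$.
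\end{example}

A point $x\in\Omega$ is a \emph{Kuhn-Tucker point} if $\mu_j\ge0$ and $x_j\mu_j=0$ for all $j$. At such a point let
\[
S=\{j\le n:\mu_j=0\}.
\]
This set contains the support of $x$, and \emph{strict complementarity} means that it equals the support. We call the point \emph{stable} if $Q$ is positive definite on $\rr^S$. This is the strong second order sufficient condition of \cite{rob}.

\begin{lemma}\label{lemma:local}
Let $x^\star$ be a stable Kuhn-Tucker point and $E(x)=\|x-x^\star\|^2+\sum_{j\notin S}x_j$. For all $x\ge0$ in some closed ball around $x^\star$,
\begin{equation}\label{eq:local}
cE(x)\le\ii(x)-\ii(x^\star)\le CE(x),\qquad \langle\mu(x),x-x^\star\rangle\ge cE(x).
\end{equation}
In particular $x^\star$ is a strict local minimizer, and the only Kuhn-Tucker point in the ball.
\end{lemma}

\begin{proof}
Let $v=x-x^\star$, let $v_S$ be its projection on $\rr^S$, and let $d=\sum_{j\notin S}x_j$. Taylor's formula at $x^\star$ gives
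\begin{align*}
\ii(x)-\ii(x^\star)&=2\langle\mu(x^\star),v\rangle+Q(v)+O(\|v\|^3),\\
\langle\mu(x),v\rangle&=\langle\mu(x^\star),v\rangle+Q(v)+O(\|v\|^3).
\end{align*}
Here $cd\le\langle\mu(x^\star),v\rangle\le Cd$, $Q(v)=Q(v_S)+O(d\|v\|)$ and $Q(v_S)\ge c(\|v\|^2-d^2)$. This proves \eqref{eq:local}. Finally, a Kuhn-Tucker point $x$ has $\langle\mu(x),v\rangle=-\langle\mu(x),x^\star\rangle\le0$.
\end{proof}

\section{Kuhn-Tucker points}\label{section:kt}

We first show that all Kuhn-Tucker points are stable when $\tau(y)<\tau^\star$. Let $x$ be one. Replacing $(x,y)$ by $(x/x_0,y/x_0^2)$ changes none of $\tau,\rho,S,Q$, so we may assume $x_0=1$. Put $\xi=(0,x_1,\dots,x_n)$ and
\begin{equation}\label{eq:beta}
\beta=\sum_i\xi_i,\qquad\beta_k=\sum_{i\le n-k}\xi_i,\qquad\gamma=\sum_{i+j\le n}\xi_i\xi_j\le\beta^2 .
\end{equation}
Since $\rho\ge0$ and $\mu\ge0$, formula \eqref{eq:mu} gives
\begin{gather}
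-\beta_k\le\sigma_k\le1\quad(k\le n),\qquad \sigma_k=0\quad(k>n),\label{eq:C1}\\
\sigma_j+\sum_i\xi_i\sigma_{i+j}=0\quad(j\in S).\label{eq:C2}
\end{gather}
Multiplying \eqref{eq:C2} by $x_j$ and summing, we get $\sum_k\sigma_k\widehat y_k=0$, that is,
\begin{equation}\label{eq:mass}
\sum_{k\le n}\rho_k\widehat y_k=1+2\beta+\gamma .
\end{equation}
The left side is $\sum_ky_k$. From now on $b_0=\sqrt2-1$.

\begin{lemma}\label{lemma:size}
If $\tau(y)<\tau^\star$, every Kuhn-Tucker point satisfies at least one of
\[
\mathrm{(A)}\quad\beta<b_0,\qquad\qquad\mathrm{(B)}\quad\beta<\half\ \text{ and }\ \gamma<(1-\beta)(1-2\beta).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:C2} at $j=0$ we have $y_0=1+\sum_i\xi_i\sigma_i\le1+\beta$. Using \eqref{eq:C2} once more, and then \eqref{eq:C1},
\[
\sum_i\xi_i\sigma_i=-\sum_{i+j\le n}\xi_i\xi_j\sigma_{i+j}\le\sum_{i+j+l\le n}\xi_i\xi_j\xi_l\le\operatorname{tr}M^3\le(\operatorname{tr}M^2)^{3/2}=\gamma^{3/2},
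\]
where $M$ is the symmetric matrix with entries $\sqrt{\xi_i\xi_j}\,\mathbf 1\{i+j\le n\}$. Put $g=\sqrt\gamma\le\beta$ and
\[
\alpha=\frac1{1+\tau^\star}=\frac{5\sqrt2-6}{2}=\frac{1+b_0^3}{(1+b_0)^2}=0.5355\ldots
\]
The hypothesis and \eqref{eq:mass} yield
\begin{equation}\label{eq:size}
\alpha(1+2\beta+g^2)<1+\min\{\beta,g^3\}.
\end{equation}
As $\alpha>\half$, this forces $g<1$. As $\beta\ge g$, it also gives $1-g+g^2-\alpha(1+g)>0$. This convex function of $g$ vanishes at $b_0$ and is negative at $1$. Hence $g<b_0$.

Suppose that (A) fails. Then \eqref{eq:size} gives
\[
0<1+g^3-\alpha(1+2b_0+g^2)=(g-b_0)\big(g-b_0/\sqrt2\big)(g+b_0^2),
\]
so that $g<b_0/\sqrt2<0.3$ and $\gamma<0.09$. Now \eqref{eq:size} implies $2\alpha\beta<1-\alpha-(\alpha-0.3)\gamma$, whence $\beta<0.434-0.2\gamma$. Therefore
\[
(1-\beta)(1-2\beta)>0.566\,(0.132+0.4\gamma)>0.074+0.22\gamma>\gamma,
\]
and (B) holds.
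\end{proof}

The next proposition is the central estimate of the paper.

\begin{proposition}\label{prop:stable}
A Kuhn-Tucker point that satisfies {\rm(A)} or {\rm(B)} is stable.
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Without a size condition there can be saddle points, but for most data they are nondegenerate. We use the following facts from \cite[Chapter~2]{bcr}. Images of semialgebraic sets under rational maps are semialgebraic. A semialgebraic set is finite if it is discrete, and it lies in the zero set of a nonzero polynomial if it is Lebesgue null.

\begin{proposition}\label{prop:generic}
There is a nonzero polynomial $\Pi_n$ with the following property. If $y>0$ and $\Pi_n(y)\ne0$, there are finitely many Kuhn-Tucker points, and at each of them strict complementarity holds and the submatrix $H_{SS}$ is nonsingular.
\end{proposition}

\begin{proof}
For $x,\nu\in\rr^{n+1}$ with $x_0>0$, let $\sigma$ solve the triangular system $\sum_{i\le n-j}\sigma_{i+j}x_i=\nu_j$, $j\le n$, and set $\Phi_k(x,\nu)=(1-\sigma_k)(x*x)_k$. The map $\Phi$ is rational. For fixed $y>0$,
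\begin{equation}\label{eq:Phi}
\Phi(x,\mu(x))=y
\end{equation}
on a neighbourhood of $\Omega$. For an index set $J\ni0$ let $\Phi^J$ be the restriction of $\Phi$ to $x\in\rr^J$, $\nu\in\rr^{J^c}$, a domain of dimension $n+1$. Its critical values form a null set by Sard's theorem. So do the images of the hyperplanes $\nu_j=0$, $j\notin J$. Let $\Pi_n$ vanish on all these semialgebraic sets, for all $J$.

Let $\Pi_n(y)\neq0$ and let $x$ be a Kuhn-Tucker point with support $J$. Then $(x,\mu(x))$ lies in the fibre of $\Phi^J$ over $y$, which is discrete and hence finite. Moreover $\mu_j\ne0$ for $j\notin J$, so $S=J$. If $v\in\rr^J$ and $Hv$ vanishes on $J$, then differentiation of \eqref{eq:Phi} shows that $(v,Hv)$ is in the kernel of the derivative of $\Phi^J$. Hence $v=0$.
\end{proof}

\section{The algorithm}\label{section:algorithm}

For $j\le n$ put $s_j(x)=\sum_{i\le n-j}x_i$ and
\[
q_j(x)=x_js_j(x),\qquad r_j(x)=x_j\sum_{i\le n-j}\rho_{i+j}x_i=x_j\big(s_j(x)-\mu_j(x)\big).
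\]

\begin{algorithm}[\cite{fs24}]\label{algo}
Choose $x^0\in(0,\infty)^{n+1}$. Given $x^t$, let $x^{t+1}$ be the nonnegative solution of
\begin{equation}\label{eq:update}
q(x^{t+1})=r(x^t).
\end{equation}
\end{algorithm}

Closed formulas for the solution are given in \cite{fs24}; we shall not need them. The existence of the update and the bound \eqref{eq:gainW} below are also from \cite{fs24}. We include proofs because we allow zeros in the data.

\begin{proposition}\label{prop:properties}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For $x\in\Omega$ the equation $q(z)=r(x)$ has a unique solution $z=T(x)\ge0$. Kuhn-Tucker points are fixed by $T$.
\item On each sublevel set of $\ii$, with square roots taken componentwise,
\begin{equation}\label{eq:gain}
\ii(x)-\ii(T(x))\ge c\,\big\|\sqrt{T(x)}-\sqrt x\big\|^2+c\sum_jx_j\mu_j(x)^2 .
\end{equation}
\item The map $T:\Omega\to\Omega$ is continuous.
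\item Let $n'$ be the last index with $y_{n'}>0$. If $j\le n'$, then $x_j^t>0$ for all $t$. If $n'<j\le n$, then $\mu_j>0$ on $\Omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
Arrays in this proof are indexed by the pairs with $i+j\le n$. Let $Y_{ij}=\rho_{i+j}x_ix_j$ and $W(z)_{ij}=z_iz_j$. Their row sums are $r=r(x)$ and $q(z)$.

(i) Since $Y_{00}=y_0>0$, the function $z\mapsto\ii(Y||W(z))$ has compact sublevel sets. Up to a constant it equals $\sum z_iz_j-2\sum_jr_j\log z_j$, so a minimizer solves $q(z)=r$. Every nonnegative solution has $z_0>0$, and hence the same support as $r$. On that support it is a critical point of the function, which is strictly convex in $\log z$. This gives uniqueness. At a Kuhn-Tucker point $r(x)=q(x)$.

(ii) Let $z=T(x)$. By Jensen's inequality,
\[
\sum_ky_k\log\frac{(z*z)_k}{(x*x)_k}\ge\sum Y_{ij}\log\frac{z_iz_j}{x_ix_j}=2\sum_jr_j\log\frac{z_j}{x_j}=\sum z_iz_j\log\frac{z_iz_j}{x_ix_j},
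\]
where terms of weight zero are omitted. Therefore
\begin{equation}\label{eq:gainW}
\ii(x)-\ii(z)\ge\ii(W(z)||W(x)).
\end{equation}
On a sublevel set $\sqrt{x_j}$ is a Lipschitz function of $\sqrt{W(x)_{00}}$ and $\sqrt{W(x)_{0j}}$. So the right side is at least $c\|\sqrt z-\sqrt x\|^2$. By the log-sum inequality it is also at least
\[
\ii(r(x)||q(x))\ge\sum_jx_j\big(\sqrt{s_j-\mu_j}-\sqrt{s_j}\big)^2\ge c\sum_jx_j\mu_j^2,
\]
since $s_j$ and $\mu_j$ are bounded there.

(iii) If $x'\to x$ in $\Omega$, then $T(x')$ stays in a compact set by (ii), and each of its limit points solves $q(z)=r(x)$.

(iv) For $j\le n'$ use induction and $r_j(x)\ge\rho_{n'}x_jx_{n'-j}$. For $j>n'$ we have $\mu_j=s_j\ge x_0$.
\end{proof}

We now show that the iterates converge. The argument is that of \cite{ama}, in the square root coordinates of \cite{sh}; compare also \cite{cs}. It rests on the \L ojasiewicz inequality \cite{loj}: if $G$ is real analytic near $u^\infty$, there is $\vartheta\in[\half,1)$ such that $\|\nabla G(u)\|\ge c|G(u)-G(u^\infty)|^\vartheta$ on a ball around $u^\infty$.

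\begin{proposition}\label{prop:conv}
Every run of Algorithm~\ref{algo} converges to a Kuhn-Tucker point.
\end{proposition}

\begin{proof}
Let $G(u)=\ii(u_0^2,\dots,u_n^2)$, so that $\nabla_jG=4u_j\mu_j$. Let $u^t=\sqrt{x^t}$, let $u^\infty$ be a limit point, and put $\eps_t=G(u^t)-G(u^\infty)$, which decreases to $0$. By \eqref{eq:gain},
\[
\eps_t-\eps_{t+1}\ge c\,\|u^{t+1}-u^t\|\,\|\nabla G(u^t)\|,
\]
and the sequence is eventually constant if some $\eps_t$ is zero. Otherwise, as long as $u^t$ is in the \L ojasiewicz ball,
\[
\|u^{t+1}-u^t\|\le C\eps_t^{-\vartheta}(\eps_t-\eps_{t+1})\le C\big(\eps_t^{1-\vartheta}-\eps_{t+1}^{1-\vartheta}\big).
\]
Sum this from a time at which $\|u^t-u^\infty\|$ and $\eps_t$ are small. It follows that the sequence stays in the ball and has finite length. So $x^t$ has a limit $x^\infty$, and $x_j^\infty\mu_j(x^\infty)=0$ by \eqref{eq:gain}. Next, \eqref{eq:update} reads
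\begin{equation}\label{eq:mult}
q_j(x^{t+1})=q_j(x^t)\Big(1-\frac{\mu_j(x^t)}{s_j(x^t)}\Big).
\end{equation}
If $\mu_j(x^\infty)<0$, then $q_j(x^t)>0$ by Proposition~\ref{prop:properties}(iv), and \eqref{eq:mult} gives $q_j(x^t)\to\infty$. This is impossible.
\end{proof}

The \emph{basin} of a Kuhn-Tucker point is the set of $x^0\in(0,\infty)^{n+1}$ from which the iterates converge to it.

\begin{lemma}\label{lemma:basin}
The basin of a stable Kuhn-Tucker point $x^\star$ is open and nonempty. For $x^0$ in the basin,
\begin{equation}\label{eq:rates}
\|x^t-x^\star\|=O(t^{-1}),\qquad\ii(x^t)-\ii(x^\star)=O(t^{-2}).
\end{equation}
Under strict complementarity both errors decay geometrically. Otherwise $\sum_t\|x^t-x^\star\|=\infty$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the set of $x\ge0$ in the ball of Lemma~\ref{lemma:local} with $\ii(x)<\ii(x^\star)+\eta$. It shrinks to $x^\star$ as $\eta\downarrow0$. For small $\eta$ it is therefore open in $\rr_+^{n+1}$, and $T$ maps it into the ball, hence by descent into itself. A run that enters $\mathcal V$ converges to a Kuhn-Tucker point in the ball, which must be $x^\star$. So the basin consists of the positive points of $\bigcup_tT^{-t}(\mathcal V)$, and is open and nonempty.

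For $x\ge0$ near $x^\star$ and $v=x-x^\star$, the equality $x_j=0$ implies $v_j=0$. By \eqref{eq:local} and the Cauchy-Schwarz inequality,
\[
cE(x)^2\le\sum_jx_j\mu_j(x)^2\sum_{j:\,x_j>0}\frac{v_j^2}{x_j},\qquad
\sum_{j:\,x_j>0}\frac{v_j^2}{x_j}\le C\|v\|^2+\sum_{j:\,x^\star_j=0}x_j .
\]
The last expression is at most $C\sqrt{E(x)}$, and at most $CE(x)$ under strict complementarity. Put $\eps_t=\ii(x^t)-\ii(x^\star)$. For large $t$, \eqref{eq:gain} and \eqref{eq:local} give $\eps_t-\eps_{t+1}\ge c\eps_t^{3/2}$ in general, and $\eps_t-\eps_{t+1}\ge c\eps_t$ under strict complementarity. The first inequality implies $\eps_{t+1}^{-1/2}-\eps_t^{-1/2}\ge c/2$ while $\eps_{t+1}>0$. Since $\|x^t-x^\star\|^2\le C\eps_t$, the upper bounds follow.

Finally, let $x^\star_j=\mu_j(x^\star)=0$. Then $q_j(x^t)$ is positive by Proposition~\ref{prop:properties}(iv), and tends to zero. The factors in \eqref{eq:mult} are $1+O(\|x^t-x^\star\|)$, so these errors cannot be summable.
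\end{proof}

We come to the main result.

\begin{theorem}\label{thm:main}
Let $y\in\rr^{n+1}_+$ satisfy
\[
y_1+\dots+y_n<\frac{5\sqrt2-1}{7}\,y_0 .
\]
Then Problem~\ref{problem} has exactly one Kuhn-Tucker point $x^\star$, which is its unique global minimizer. From every $x^0\in(0,\infty)^{n+1}$ the iterates of Algorithm~\ref{algo} converge to $x^\star$, at the rates \eqref{eq:rates}. The convergence is geometric if and only if $x^\star_j+\nabla_j\ii(x^\star)>0$ for all $j$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:size} and Proposition~\ref{prop:stable}, all Kuhn-Tucker points are stable. Their basins are disjoint, and by Lemma~\ref{lemma:basin} they are open and nonempty. By Proposition~\ref{prop:conv} they cover the connected set $(0,\infty)^{n+1}$. Hence there is exactly one Kuhn-Tucker point. A global minimizer exists and is a Kuhn-Tucker point, so it is this one. The rates are those of Lemma~\ref{lemma:basin}.
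\end{proof}

\begin{remark}
The constants in \eqref{eq:rates} depend on $y$ and $x^0$. When strict complementarity fails, the exponent in $O(t^{-1})$ cannot be improved, by the last assertion of Lemma~\ref{lemma:basin}.
\end{remark}

\begin{remark}
Any data satisfy the hypothesis after the damping $y_k\mapsto\lambda^ky_k$, where $0<\lambda\le1$ and $\lambda\tau(y)<\tau^\star$. In general this changes the problem. But if $y=z*z$ on $\{0,\dots,n\}$ with $z\ge0$, the damped data are fitted exactly by $(\lambda^kz_k)$. Every run on the damped data then recovers $z$, in contrast with the runs on exact data in \cite[Section~5]{fs24}.
\end{remark}

The second theorem puts no restriction on $\tau(y)$.

\begin{theorem}\label{thm:generic}
Let $y>0$ and $\Pi_n(y)\ne0$, with $\Pi_n$ as in Proposition~\ref{prop:generic}. Then every run of Algorithm~\ref{algo} converges geometrically. For all $x^0$ in an open subset of $(0,\infty)^{n+1}$ of full Lebesgue measure, the limit is a strict local minimizer.
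\end{theorem}

\begin{proof}
We use the notation of the proof of Proposition~\ref{prop:conv}. The Hessian of $G$ has entries $4\mu_j\delta_{ij}+8u_iu_jH_{ij}$, so it is nonsingular at $u^\infty$ by Proposition~\ref{prop:generic}. Hence $\|\nabla G(u^t)\|^2\ge c\|u^t-u^\infty\|^2\ge c\eps_t$ for large $t$. By \eqref{eq:gain}, $\eps_t$ decays geometrically, and so does $\|u^{t+1}-u^t\|\le C\sqrt{\eps_t}$.

There are finitely many Kuhn-Tucker points, and the stable ones have open basins. It remains to show that a Kuhn-Tucker point $x^\star$ which is not stable has a null basin. Wherever it is defined, $r$ takes values in the affine space
\[
L=\Big\{w:\ \sum_jw_j=\sum_ky_k,\quad\sum_jjw_j=\half\sum_kky_k\Big\}.
\]
Let $L_0$ be its direction space. With $X=\operatorname{diag}(x)$, put $A=Dq(x)X$ and $B=Dr(x)X$. These are one half of the Hessians, in the variables $\log x_j$, of $\sum_{k\le n}\widehat y_k$ and $\sum_ky_k\log\widehat y_k$. Thus they are symmetric, and
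\begin{equation}\label{eq:AB}
a^\top Aa=\half\sum_{i+j\le n}x_ix_j(a_i+a_j)^2,\qquad a^\top Ba=\half\sum_ky_k\operatorname{Var}_k(a_i+a_{k-i}),
\end{equation}
where in $\operatorname{Var}_k$ the index $i$ has probability $x_ix_{k-i}/\widehat y_k$.

\emph{The map in the interior.} Let $x>0$. Then $A$ is positive definite, and $q$ is a diffeomorphism of $(0,\infty)^{n+1}$ onto an open set $\mathcal O$. The kernel of $B$ consists of the $a$ with $a_i+a_{k-i}=a_0+a_k$ for $i\le k\le n$. These are the affine sequences, so $B$ has range $L_0$. In the coordinates $w=q(x)$ the update is $\Psi=r\circ q^{-1}:\mathcal O\to\mathcal O\cap L$, with derivative $BA^{-1}$. This derivative is injective on $L_0$: if $v\in L_0$ and $BA^{-1}v=0$, then $A^{-1}v\perp L_0$, so $v^\top A^{-1}v=0$. Therefore each iterate $\Psi^t:\mathcal O\to L$, $t\ge1$, is a submersion, and the preimage of a null subset of $L$ is null.

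\emph{The map near $x^\star$.} For $j\notin S$ the $j$-th row of $Dq(x^\star)$ has the single nonzero entry $s_j$, on the diagonal. Also $A_{SS}$ is positive definite, since $S$ is the support of $x^\star$. So $Dq(x^\star)$ is invertible, and the local inverse of $q$ defines $\Psi$ as a smooth map into $L$ near its fixed point $w^\star=q(x^\star)$. The matrix $H_{SS}$ is nonsingular and not positive definite. Hence $XHXa=-\lambda Aa$ for some $\lambda>0$ and nonzero $a\in\rr^S$. From $r_j=q_j-x_j\mu_j$ we get
\[
D\Psi(w^\star)Aa=Ba=Aa-XHXa=(1+\lambda)Aa .
\]
So $Aa\in L_0$, and the restriction $\Lambda$ of $D\Psi(w^\star)$ to $L_0$ has an eigenvalue greater than one.

Split $L_0=E_1\oplus E_2$ according to the eigenvalues of $\Lambda$ of modulus $>1$ and $\le1$. Choose norms with $\|\Lambda v\|\ge\lambda_1\|v\|$ on $E_1$ and $\|\Lambda v\|\le\lambda_2\|v\|$ on $E_2$, where $1<\lambda_2<\lambda_1$, and give $L_0$ the maximum norm. Choose a closed ball in $L$ around $w^\star$ on which $\|D\Psi-\Lambda\|\le\eta<(\lambda_1-\lambda_2)/2$. Suppose that the difference $(v_1,v_2)$ of two points of the ball has $\|v_1\|\ge\|v_2\|$. Then the same holds for their images, and $\|v_1\|$ is multiplied by at least $\lambda_1-\eta>1$. Consequently the closed set $Z$ of points whose orbits stay in the ball meets each translate of $E_1$ at most once. By Fubini's theorem $Z$ is null in $L$. The image under $q$ of the basin of $x^\star$ lies in $\bigcup_{t\ge1}\Psi^{-t}(Z)$, which is null.
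\end{proof}

\section{Examples above the threshold}\label{section:examples}

A single family of examples shows that $\tau^\star$ is the exact threshold, both for global convergence and for uniqueness.

\begin{theorem}\label{thm:sharp}
Let $n\ge5$ and $\tau'>\tau^\star$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item There are data with $\tau(y)<\tau'$ for which Algorithm~\ref{algo} converges, from a nonempty open set of initial points, to a strict local minimizer that is not global.
\item There are data with $\tau(y)<\tau'$ for which Problem~\ref{problem} has at least two global minimizers.
\end{enumerate}
\end{theorem}

\begin{proof}
For $b\in[\frac14,\frac12]$ and small $\eta>0$, $\eps\ge0$, let
\[
x(b)=(1,b,0,0,\eta,0,\dots,0).
\]
Put $\sigma_k=1$ for $k=3$ and for $5\le k\le n$, and $\sigma_k=0$ for $k>n$. With $\mu_j=\sigma_j+b\sigma_{j+1}+\eta\sigma_{j+4}$, determine $\sigma_4,\sigma_2,\sigma_1,\sigma_0$ in turn from
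\[
\mu_4=0,\qquad\mu_2=\eps,\qquad\mu_1=0,\qquad\mu_0=0 .
\]
As $(\eta,\eps)\to0$ we have, uniformly in $b$,
\begin{equation}\label{eq:sig}
(\sigma_0,\dots,\sigma_4)\to(-b^3,\ b^2,\ -b,\ 1,\ -b).
\end{equation}
Define the data $y(b)$ by $y_k=(1-\sigma_k)(x*x)_k$. They are positive for $k\in\{0,1,2,4\}$ and zero otherwise, so $\sigma$ and $\mu$ have their earlier meaning. We have $\mu_3\to1-b^2$, and $\mu_j\ge1$ for $5\le j\le n$. Thus $x(b)$ is a Kuhn-Tucker point for $y(b)$. Moreover
\[
\tau(y(b))\to\tau_0(b):=\frac{(1+b)^2}{1+b^3}-1=\frac{2b-b^2}{1-b+b^2},
\]
and $\tau_0$ is strictly increasing on $[\frac14,\frac12]$, with $\tau_0(b_0)=\tau^\star$.

If $\eps>0$, then $x(b)$ is stable. Indeed, $S=\{0,1,4\}$, and on $\rr^S$ each of $\widehat y_0,\widehat y_1,\widehat y_2,\widehat y_4$ is a monomial. In logarithmic coordinates on this face, $\ii$ is therefore an affine function plus $\sum_{k\le n}\widehat y_k$, whose Hessian is positive definite by the first formula in \eqref{eq:AB}. The gradient along the face vanishes at $x(b)$, so $Q$ is positive definite on $\rr^S$.

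If $\eps=0$, consider the feasible direction $v=(1,-2,1,0,\dots,0)$. It satisfies $\langle\mu,v\rangle=0$, and
\[
v*v=(1,-4,6,-4,1,0,\dots),\qquad x*v=(1,b-2,1-2b,b,\eta,\dots).
\]
Since $\widehat y_4=2\eta$, it follows from \eqref{eq:Q} and \eqref{eq:sig} that, as $\eta\to0$,
\begin{align*}
Q(v)\to{}&2\Big[1+b^3+\frac{(1-b^2)(2-b)^2}{2b}+\frac{(1+b)(1-2b)^2}{b^2}\Big]-(4+7b+4b^2+b^3)\\
={}&\frac{2(1+b)(1-2b-b^2)}{b^2}.
\end{align*}
This is negative for $b>b_0$.

Fix $b_1\in(b_0,\half)$ with $\tau_0(b_1)<\tau'$. Fix $\eta$ so small that, for $\eps=0$, we have $\tau(y(\frac14))<\tau^\star$, $\tau(y(b))<\tau'$ on $[\frac14,b_1]$, and $Q(v)<0$ at $b_1$. For the data $y(b_1)$ there is then $z\in\Omega$ with $\ii(z)<\ii(x(b_1))$. Fix $\eps>0$ so small that this inequality and those for $\tau$ persist. Now $x(b_1)$ is stable and not a global minimizer, and Lemma~\ref{lemma:basin} proves (i).

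For (ii), note that $\Omega$ does not depend on $b$, and that $\ii$ and its derivatives are jointly continuous in $(b,x)$. So the set of $b\in[\frac14,b_1]$ for which $x(b)$ is a global minimizer is closed. It contains $\frac14$ by Theorem~\ref{thm:main}, and it does not contain $b_1$. Let $\bar b$ be its largest element. For $b\in(\bar b,b_1]$ choose a global minimizer $z(b)$. These points lie in a fixed compact subset of $\Omega$, and $z(b)$ is a Kuhn-Tucker point different from $x(b)$. The radius of the ball in Lemma~\ref{lemma:local} can be chosen independently of $b$, because $S$ is fixed and the constants in its proof are uniform on $[\frac14,b_1]$. Hence any limit point of $z(b)$ as $b\downarrow\bar b$ is a global minimizer for $y(\bar b)$ different from $x(\bar b)$.
\end{proof}

\begin{remark}
Part (i) also holds with strictly positive data. Let $\tilde y\to y(b_1)$ through positive vectors with $\Pi_n(\tilde y)\ne0$, and let $\tilde\ii$ be the corresponding objective. On the nonnegative part of a small closed ball around $x(b_1)$ we have $\tilde\ii\ge\ii-o(1)$ uniformly, while $\tilde\ii\to\ii$ at every positive point. So $\tilde\ii$ eventually has a nonglobal local minimizer inside the ball. It is stable by Proposition~\ref{prop:generic}, and Lemma~\ref{lemma:basin} applies.
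\end{remark}

\section{Conclusion}

The synchronous deautoconvolution algorithm finds the global minimizer from every positive initial point whenever $\tau(y)<(5\sqrt2-1)/7$. For each $n\ge5$ no larger constant has this property, or even ensures that the minimizer is unique. For generic data of any size, almost every run converges geometrically to a strict local minimizer. We have not determined the best constant for $n=3$ and $n=4$.

\appendix

\section{Proof of Proposition~\ref{prop:stable}}\label{app}

Each of (A) and (B) implies
\begin{equation}\label{eq:weak}
\beta<\half,\qquad2\beta+\gamma<1 .
\end{equation}
For $j\in S$, relations \eqref{eq:C1} and \eqref{eq:C2} give $\sigma_j\le\beta^2<1$. Hence $y_j>0$ and $\widehat y_j>0$ on $S$. Dropping nonnegative terms from \eqref{eq:Q}, we obtain $Q\ge Q_S$, where
\[
Q_S(v)=2\sum_{k\in S}\rho_k\frac{(x*v)_k^2}{\widehat y_k}+\sum_k\sigma_k(v*v)_k,\qquad v\in\rr^S .
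\]
We shall prove that $Q_S$ is positive definite.

Call a triple $(S,\xi,\sigma)$ \emph{admissible} if
\begin{itemize}[itemsep=0pt]
\item $0\in S\subset\{0,\dots,n\}$, and $\xi\ge0$ vanishes outside $S\setminus\{0\}$;
\item $x=(1,\xi_1,\dots,\xi_n)$ has $\widehat y_k>0$ for $k\in S$;
\item \eqref{eq:C1}, \eqref{eq:C2}, and one of (A), (B) hold.
\end{itemize}
With $\rho=1-\sigma$, the form $Q_S$ is defined for every admissible triple, and \eqref{eq:mass} holds.

\begin{lemma}\label{lemma:key}
For every admissible triple the form $Q_S$ is nonsingular on $\rr^S$.
\end{lemma}

Let us first deduce the proposition. For $\lambda\in(0,1]$ replace $\xi$ by $\lambda\xi$, replace $\sigma_k$ by $\lambda\sigma_k$ for $k\notin S$, and redefine $\sigma_j$ for $j\in S$ by \eqref{eq:C2}, in decreasing order of $j$. Backward induction shows that \eqref{eq:C1} holds for the new triple. Conditions (A) and (B) are each preserved, so the triple is admissible. Its form depends continuously on $\lambda$ and is the original one at $\lambda=1$. Since $\widehat y_k\le4$, the form is at least
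\[
\half\sum_{k\in S}\rho_k(x*v)_k^2+\sum_k\sigma_k(v*v)_k,
\]
which tends to $\half\|v\|^2$ as $\lambda\to0$. So it is positive definite for small $\lambda$, and by Lemma~\ref{lemma:key} it remains so up to $\lambda=1$.

The rest of the appendix proves Lemma~\ref{lemma:key}. Convolutions are not truncated, unrestricted sums run over all nonnegative integers, and $a^\pm=\max\{\pm a,0\}$.

\subsection{Equations for a null vector}

Put $\pi_k=\rho_k/(1+\beta)$ for all $k\ge0$. By \eqref{eq:C1} and \eqref{eq:C2},
\begin{equation}\label{eq:pi}
0\le\pi_k\le1\quad(k\ge0),\qquad\pi_j+\sum_i\xi_i\pi_{i+j}=1,\quad\pi_j\ge1-\beta\quad(j\in S).
\end{equation}
In particular $\sum_k\pi_k(x*z)_k=\sum_jz_j$ for every $z\in\rr^S$.

Let $u\in\rr^S$ be in the kernel of $Q_S$. Put $v=u-u_0x$, $V=\sum_jv_j$ and $\bar h=-2u_0$, and define
\[
h_k=\frac{2(x*v)_k}{\widehat y_k}\quad(k\in S),\qquad h_k=\bar h\quad(k\notin S).
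\]
Then $v_0=h_0=0$, and $h_k-\bar h=2(x*u)_k/\widehat y_k$ on $S$. Replacing $u$ by $-u$ if necessary, we assume
\begin{equation}\label{eq:sign}
\sum_{j:\,h_j>0}\xi_j\le\beta/2 .
\end{equation}
By \eqref{eq:C2}, the kernel equations can be written as
\begin{equation}\label{eq:kernel}
\sum_i\rho_{i+j}x_i(h_{i+j}-\bar h)+\sum_i\sigma_{i+j}v_i=0,\qquad j\in S.
\end{equation}
Multiplying by $x_j$, summing, and using \eqref{eq:C2} again, we find
\begin{equation}\label{eq:mean}
\sum_{k\in S}\rho_k\widehat y_k(h_k-\bar h)=0 .
\end{equation}
Let $e_j=v_j-\xi_jh_j$, so that $e\in\rr^S$, and let $\kappa=V/(1+\beta)-\bar h$. After division by $1+\beta$, \eqref{eq:kernel} becomes
\begin{equation}\label{eq:h}
\pi_jh_j=-\kappa+\sum_i\pi_{i+j}e_i+\sum_i\xi_i\pi_{i+j}(h_i-h_{i+j}),\qquad j\in S .
\end{equation}
At $j=0$ this says that $\kappa=\sum_i\pi_ie_i$. For $k\ge0$ define
\begin{equation}\label{eq:f}
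f_k=\half\sum_{i+j=k}\xi_i\xi_j(h_k-h_i-h_j)-(\xi*e)_k,\qquad F=\sum_{k\notin S}\pi_kf_k .
\end{equation}
Expanding the convolutions gives $(x*v)_k-\half h_k\widehat y_k=e_k-f_k$ for all $k$. Hence
\begin{equation}\label{eq:ef}
e_k=f_k,\qquad k\in S.
\end{equation}
Summing the same identity with weights $\pi_k$, and using \eqref{eq:mean}, gives $V-\half(1+\beta)\bar h=-F$. Equivalently, $(1+\beta)\kappa=-V-2F$.

We shall work with the nonnegative numbers
\begin{gather*}
p=\sum_je_j^+,\qquad\ell=\sum_je_j^-,\qquad P=\sum_j\xi_jh_j^+,\qquad N=\sum_j\xi_jh_j^-,\\
m=p-\kappa=\sum_j(1-\pi_j)e_j^++\sum_j\pi_je_j^-\ \ge\ (1-\beta)\ell .
\end{gather*}
Since $V=P-N+p-\ell$, the last identity for $\kappa$ reads
\begin{equation}\label{eq:balance}
N-P=(2+\beta)p-(1+\beta)m-\ell+2F .
\end{equation}

\subsection{A maximum principle}

Define
\[
U=\frac{1}{1-\beta}\max_{k\in S}\pi_kh_k,\qquad D=\frac{1}{1-\beta}\max_{k\in S}(-\pi_kh_k).
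\]
Both are nonnegative because $h_0=0$, and $-D\le h_k\le U$ on $S$ by \eqref{eq:pi}. By \eqref{eq:mean}, $\bar h$ is a weighted average of the $h_k$, $k\in S$. We have $\rho_0=1+\sum_i\xi_i\sigma_i\ge1-\gamma$. So, by \eqref{eq:mass}, the weight of $h_0$ in this average is at least $(1-\gamma)/(1+2\beta+\gamma)$, and this is at least $\beta$ by \eqref{eq:weak}. Therefore
\begin{equation}\label{eq:hbar}
-(1-\beta)D\le\bar h\le(1-\beta)U .
\end{equation}
In particular $-D\le h_k\le U$ for every $k$.

It suffices to prove that $U=D=0$. For then $h=0$ and $\bar h=0$, so that $(x*u)_k=0$ on $S$. If $u$ had a first nonzero entry $u_k$, we would have $k\in S$ and $(x*u)_k=u_k\neq0$. Thus $u=0$.

We claim that for all $i$ and $k$,
\begin{equation}\label{eq:point}
\pi_k(h_i-h_k)\le(1-\beta)(D-h_i^-)+h_i^+ .
\end{equation}
For $k\in S$ this follows from $-\pi_kh_k\le(1-\beta)D$ and $1-\beta\le\pi_k\le1$. For $k\notin S$ the right side is nonnegative, and by \eqref{eq:hbar} it is at least $h_i-\bar h$; since $0\le\pi_k\le1$, the claim follows.

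Insert \eqref{eq:point} into \eqref{eq:h} at an index where $\pi_jh_j$ is largest. Argue in the same way, with all signs reversed, at an index where it is smallest. This gives
\begin{align}
(1-\beta)U&\le p-\kappa+(1-\beta)(\beta D-N)+P,\label{eq:U}\\
(1-\beta)D&\le\ell+\kappa+(1-\beta)(\beta U-P)+N.\label{eq:D}
\end{align}
Adding, and using $P+N\le\beta(U+D)$, we obtain
\begin{equation}\label{eq:osc}
(1-2\beta)(U+D)\le p+\ell .
\end{equation}

\subsection{Case (B)}

We have $|h_k-h_i-h_j|\le2(U+D)$. Summing $|e_k|=|f_k|$ over $k\in S$ therefore gives
\[
p+\ell\le\gamma(U+D)+\beta(p+\ell).
\]
With \eqref{eq:osc} this yields $(1-\beta)(1-2\beta)(U+D)\le\gamma(U+D)$. Under (B) it follows that $U=D=0$.

\subsection{Case (A)}

If $\beta\le\frac38$, then $\gamma\le\frac9{64}<\frac{10}{64}\le(1-\beta)(1-2\beta)$, and (B) holds. So assume $\frac38\le\beta<b_0$, and put
\[
\Delta=1-2\beta-\beta^2>0,\qquad\delta=\beta D-N\ge0 .
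\]
We now estimate the positive and negative parts of $f$ separately. From $-D\le h\le U$ we get
\begin{align*}
(h_k-h_i-h_j)^+&\le(U-h_i-h_j)^+\le U-h_i-h_j+h_i^+\mathbf 1\{h_j>0\},\\
(h_k-h_i-h_j)^-&\le(D+h_i+h_j)^+\le D+h_i^++h_j^+-\half(h_i^-+h_j^-).
\end{align*}
The first line, together with \eqref{eq:f}, \eqref{eq:ef} and \eqref{eq:sign}, gives
\[
p+F^+\le\sum_kf_k^+\le\half\beta^2U+\beta(N-P)+\tfrac14\beta P+\beta\ell .
\]
Substitute \eqref{eq:balance}. The terms in $\ell$ cancel and $2\beta F\le F^+$, so
\begin{equation}\label{eq:I}
\Delta p+\beta(1+\beta)m\le\half\beta^2U+\tfrac14\beta P .
\end{equation}
By \eqref{eq:pi} we have $\sum_k\pi_k(\xi*e^+)_k=\sum_j(1-\pi_j)e_j^+$. The second line therefore gives
\[
\sum_j\pi_je_j^-+F^-\le\sum_k\pi_kf_k^-\le\half\beta\delta+\beta P+\sum_j(1-\pi_j)e_j^+ .
\]
Adding $\sum_j\pi_je_j^-$ to both sides, we get
\begin{equation}\label{eq:neg}
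2(1-\beta)\ell+F^-\le m+\half\beta\delta+\beta P .
\end{equation}
Next multiply \eqref{eq:D} by $\beta$, and use $\beta D=\delta+N$ and $\kappa=p-m$:
\[
(1-\beta)\delta+(1-2\beta)N\le\beta(\ell+p-m)+\beta^2(1-\beta)U-\beta(1-\beta)P .
\]
Eliminating $N$ by \eqref{eq:balance} leads to
\begin{align*}
2\Delta p+(1-\beta)\delta\le{}&(1-2\beta-2\beta^2)m+(1-\beta)\ell+2(1-2\beta)F^-\\
&+\beta^2(1-\beta)U-(1-\beta-\beta^2)P .
\end{align*}
Since $\beta\ge\frac38$ we have $2(1-2\beta)\le\half$. So the terms in $\ell$ and $F^-$ are at most half of the right side of \eqref{eq:neg}, and
\begin{equation}\label{eq:II}
2\Delta p+(1-\tfrac54\beta)\delta\le(\tfrac32-2\beta-2\beta^2)m+\beta^2(1-\beta)U-(1-\tfrac32\beta-\beta^2)P .
\end{equation}

It remains to combine \eqref{eq:I}, \eqref{eq:II}, \eqref{eq:U} and \eqref{eq:sign}. For $0.375\le\beta\le0.4143$ they imply, in this order,
\begin{align*}
m&\le0.147\,U+0.182\,P,\\
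0.482\,\delta&\le0.469\,m+0.101\,U-0.206\,P,\\
U&\le\delta+1.708\,(m+P),\\
P&\le0.208\,U .
\end{align*}
Each coefficient is a monotone function of $\beta$ on this interval and has been bounded at an endpoint. The first two lines give $\delta\le0.353\,U-0.248\,P$. The first and third then give $U\le0.605\,U+1.771\,P$, and the fourth gives $U\le0.98\,U$. Hence $U=P=m=0$, and so $\ell=0$. Because $\Delta>0$, inequality \eqref{eq:I} now forces $p=0$. Finally \eqref{eq:osc} gives $D=0$. This proves Lemma~\ref{lemma:key}, and with it Proposition~\ref{prop:stable}. \hfill$\Box$

\end{document}
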